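# A DIRECT PROOF OF THE RELATIVE OPTIMALITY BOUND FOR BURER-MONTEIRO FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sahiner et al. (2024) bound the relative optimality gap of every stationary point of the Burer-Monteiro factorization of a convex neural network by the dual norm of the loss gradient. Their argument uses subdifferentials of norms, a saddle-point reformulation and strong duality. We prove the full theorem by differentiating one scalar quadratic and writing one chain of inequalities. The proof covers arbitrary column norms and any width. It uses no duality theorem, no subdifferential formula, and no equivalence between the factored and convex problems. It also avoids an identity in the original argument that fails for general norms, and it extends directly to the cone constraints of ReLU networks.

## 1 INTRODUCTION

Training a two-layer network with weight decay can be recast as a convex program (Pilanci & Ergen, 2020). The resulting matrix penalty can be expensive to evaluate, so Sahiner et al. (2024) factor the matrix variable, following Burer & Monteiro (2003) (BM). Their main result, Theorem 3.4, bounds the suboptimality of any stationary point of the factored problem.

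This paper proves that theorem from the definitions. Stationarity is needed in only one direction, the one that scales both factors together. In that direction it says that the factored objective equals the value at the origin of the tangent plane to the loss. Convexity then compares this value with the objective at every other matrix.

Theorem and equation numbers for Sahiner et al. refer to the manuscript version whose Appendix A.5 proves Theorem 3.4. The proceedings version may differ.

### 1.1 CONTRIBUTIONS

- We give a short, self-contained proof of the relative optimality bound (Theorem 3.1, Appendix A.1).
- We apply the same argument to the constrained factorizations of ReLU networks (Theorem 3.2).
- We show that the bound is sharp. We also give counterexamples to one step of the original proof and to the accompanying claim about local minima for general norms (Section 4).

### 1.2 RELATED WORK

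**Certificates for stationary points.** Mardani et al. (2013) give a spectral-norm test for global optimality in nuclear-norm regularized least squares. The relative bound for general losses and norms is due to Sahiner et al. (2024), who prove it by rescaling an approximately feasible dual variable.

**Additive gap bounds.** The closest argument is that of Haeffele & Vidal (2020), extended by Tadipatri et al. (2025, Proposition 3 and Theorem 1). They define a regularizer as an infimum over factorizations of all widths and derive a stationarity identity for each column pair. They then bound the additive gap using the polar of that regularizer. Theorem 3.1 can be deduced from their bound after identifying their regularizer with the norm (1) below. That identification is a duality statement (Bach et al., 2008, Proposition 2, together with biduality).

Our use of the tangent plane followed by the dual-norm inequality is theirs. Testing along a scaling of the factors is Euler's identity, which Haeffele & Vidal also use at local minima. Our simplification is to remove the infimal regularizer, its identification with (1), and the column-wise analysis. The proof therefore shortens their method rather than introducing a new principle, and the saving is smaller against their route than against the original proof.

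**Local minima.** Bach et al. (2008) prove optimality of rank-deficient local minima in the semidefinite setting by perturbing a zero column, an idea we reuse in Corollary 3.3. For Euclidean factors, full width is known to exclude spurious local minima (see McRae & Zhang, 2026, Section 2.2). Ouyang et al. (2025) give sharp conditions for second-order stationary points at smaller widths.

## 2 PRELIMINARIES

Write $\langle \mathbf A,\mathbf B\rangle=\mathrm{trace}(\mathbf A^\top\mathbf B)$ and $(x)_+=\max\{x,0\}$. Fix $\beta>0$ and arbitrary norms $\|\cdot\|_C$ on $\mathbb R^{d_c}$ and $\|\cdot\|_R$ on $\mathbb R^{d_r}$.

The loss $L$ is convex, differentiable and non-negative. This includes the setting of Sahiner et al., where $L(\mathbf Z)=F(\mathbf M\mathbf Z)$ for a fixed matrix $\mathbf M$ and a function $F$ with these three properties. Proofs are in Appendix A.

### 2.1 THE CONVEX PROGRAM

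For $\mathbf Z\in\mathbb R^{d_c\times d_r}$, define the norm

$$\|\mathbf Z\|_D:=\max\big\{\langle \mathbf R,\mathbf Z\rangle:\ \mathbf u^\top\mathbf R\mathbf v\le\|\mathbf u\|_C\|\mathbf v\|_R\ \text{ for all }\mathbf u,\mathbf v\big\}.\tag{1}$$

This is definition (17) of Sahiner et al., with the constraint written homogeneously. Its dual norm is $\|\mathbf G\|_D^*:=\max_{\|\mathbf Z\|_D\le1}\langle\mathbf G,\mathbf Z\rangle$, so that $|\langle\mathbf G,\mathbf Z\rangle|\le\|\mathbf G\|_D^*\|\mathbf Z\|_D$. The convex program is

$$p^*:=\inf_{\mathbf Z}p(\mathbf Z),\qquad p(\mathbf Z):=L(\mathbf Z)+\beta\|\mathbf Z\|_D.\tag{2}$$

### 2.2 THE BURER-MONTEIRO FACTORIZATION

Let $\mathbf U\in\mathbb R^{d_c\times m}$ and $\mathbf V\in\mathbb R^{d_r\times m}$ have columns $\mathbf u_j$ and $\mathbf v_j$. The factored problem is

$$\min_{\mathbf U,\mathbf V}\ L(\mathbf U\mathbf V^\top)+\beta\,\Omega(\mathbf U,\mathbf V),\qquad \Omega(\mathbf U,\mathbf V):=\frac12\sum_{j=1}^m\big(\|\mathbf u_j\|_C^2+\|\mathbf v_j\|_R^2\big).\tag{3}$$

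Given $(\hat{\mathbf U},\hat{\mathbf V})$, put

$$\hat{\mathbf Z}:=\hat{\mathbf U}\hat{\mathbf V}^\top,\qquad \mathbf G:=\nabla L(\hat{\mathbf Z}),\qquad \hat\Omega:=\Omega(\hat{\mathbf U},\hat{\mathbf V}),\qquad \hat p:=p(\hat{\mathbf Z}).$$

The point is *stationary* if the negative loss gradient, $-(\mathbf G\hat{\mathbf V},\mathbf G^\top\hat{\mathbf U})$, is a subgradient there of the convex function $\beta\Omega$. By the definition of a subgradient, this means that $(\hat{\mathbf U},\hat{\mathbf V})$ minimizes

$$(\mathbf U,\mathbf V)\mapsto\langle\mathbf G,\ \mathbf U\hat{\mathbf V}^\top+\hat{\mathbf U}\mathbf V^\top\rangle+\beta\,\Omega(\mathbf U,\mathbf V).\tag{4}$$

Under linear constraints, stationarity (the KKT condition) means that the point minimizes (4) over the feasible set.

## 3 THE RELATIVE OPTIMALITY BOUND

### 3.1 MLPs

We begin with the main theorem.

**Theorem 3.1** (Theorem 3.4 of Sahiner et al., 2024). *Let $(\hat{\mathbf U},\hat{\mathbf V})$ be a stationary point of (3), for any $m\ge1$, and let $\rho:=\max\{1,\|\mathbf G\|_D^*/\beta\}$. Then*

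$$\hat p\ \le\ L(\hat{\mathbf Z})+\beta\hat\Omega\ \le\ \rho\,p^*.\tag{5}$$

*In particular, whenever the relative gap is defined, that is, when $p^*>0$,*

$$\frac{\hat p-p^*}{p^*}\le\left(\frac{\|\nabla L(\hat{\mathbf Z})\|_D^*}{\beta}-1\right)_+.\tag{6}$$

The table compares the proof in Appendix A.1 with the two earlier routes.

| Step | Sahiner et al. | Via Haeffele & Vidal | Appendix A.1 |
|---|---|---|---|
| Using stationarity | Subdifferentials of both norms, then traces | An identity for each column pair | One scalar quadratic |
| Relating the penalties | Claimed equality with $\lVert\hat{\mathbf Z}\rVert_D$ | Infimal regularizer, identified with (1) by duality | $ab\le\frac12(a^2+b^2)$ |
| Comparing with $p^*$ | Minimax form and a rescaled dual point | Tangent and polar inequalities, then conversion of the additive gap | Tangent and dual-norm inequalities in one chain |

Linear MLPs are the case $L(\mathbf Z)=F(\mathbf X\mathbf Z)$ with Euclidean norms. ReLU MLPs have one block for each activation pattern $\mathbf D_k$. Thus $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_P)$ and $L(\mathbf Z)=F(\sum_k\mathbf D_k\mathbf X\mathbf Z_k)$. With $\mathbf K_k=(2\mathbf D_k-\mathbf I)\mathbf X$, the norm in (2) is replaced by

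$$N(\mathbf Z):=\sum_{k=1}^P\inf\{t\ge0:\mathbf Z_k\in t\,\mathcal C_k\},\tag{7}$$

where $\inf\emptyset=+\infty$ and

$$\mathcal C_k:=\mathrm{conv}\{\mathbf u\mathbf v^\top:\mathbf K_k\mathbf u\ge0,\ \|\mathbf u\|_2\le1,\ \|\mathbf v\|_2\le1\}.$$

The BM problem sets $\mathbf Z_k=\mathbf U_k\mathbf V_k^\top$, imposes $\mathbf K_k\mathbf U_k\ge0$, and uses $\Omega=\frac12\sum_k(\|\mathbf U_k\|_F^2+\|\mathbf V_k\|_F^2)$. Inner products are summed over blocks. Taking $\mathbf K_k=\mathbf 0$ gives gated ReLU networks.

**Theorem 3.2** (cf. equation (23) of Sahiner et al., 2024). *For any loss $L$ as in Section 2 and any matrices $\mathbf K_k$, every stationary point of this constrained BM problem satisfies (5), with $p=L+\beta N$ and $\rho=\max\{1,\lambda/\beta\}$, where*

$$\lambda:=\max_{k}\ \max_{\|\mathbf u\|_2\le1,\ \mathbf K_k\mathbf u\ge0}\|\mathbf G_k^\top\mathbf u\|_2,\qquad \mathbf G_k:=\nabla_{\mathbf Z_k}L(\hat{\mathbf Z}).$$

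For Euclidean norms without constraints, $\|\cdot\|_D$ is the nuclear norm and $\|\cdot\|_D^*$ is the spectral norm. The following known facts then reduce to checking that $\rho=1$. Part (i) gives Theorem 3.5 of Sahiner et al.

**Corollary 3.3.** *Let both column norms be Euclidean. A stationary point of (3) is globally optimal, with value $p^*$, in either of these cases:*

*(i) $\mathrm{rank}(\hat{\mathbf U})=d_c$ or $\mathrm{rank}(\hat{\mathbf V})=d_r$;*

*(ii) it is a local minimum, and $\hat{\mathbf U}$ and $\hat{\mathbf V}$ have a common non-zero null vector.*

*If $m\ge\min\{d_c,d_r\}$, every local minimum is global.*

### 3.2 CNNs

In the convex ReLU CNN of Sahiner et al. (their equation (26)), each prediction is linear in $(\mathbf Z_1,\dots,\mathbf Z_P)$ and the penalty is (7). For non-negative $F$, Theorem 3.2 therefore applies with any linear pooling. The case $\lambda\le\beta$ is the certificate in their Corollary 3.7.1.

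### 3.3 MULTI-HEAD SELF-ATTENTION

A linear attention head maps $\mathbf X_i$ to $\mathbf X_i\mathbf W_{1j}\mathbf X_i^\top\mathbf X_i\mathbf W_{2j}$. This is bilinear in $\mathbf W_{1j}\in\mathbb R^{d\times d}$ and $\mathbf W_{2j}\in\mathbb R^{d\times c}$, so the sum of $m$ heads is a linear function of

$$\mathbf Z=\sum_{j=1}^m\mathrm{vec}(\mathbf W_{1j})\,\mathrm{vec}(\mathbf W_{2j})^\top\in\mathbb R^{d^2\times dc}.$$

Training with weight decay is thus an instance of (3) with Euclidean norms. Theorem 3.1 bounds the gap at its stationary points, and Corollary 3.3 excludes spurious local minima when $m\ge\min\{d^2,dc\}$.

## 4 EXAMPLES: THE SCOPE OF THE BOUND

All examples have $\beta=1$.

**The factor $\rho$ is sharp.** Take scalar factors with the absolute value as norm. Let $L(z)=\frac rq(1-z)_+^q$, where $r\ge1$ and $q>1$. The origin is stationary, with $\rho=r$ and $\hat p=r/q$. Since $0<p^*\le p(1)=1$, we have $\hat p/p^*\ge r/q$, which tends to $\rho$ as $q\downarrow1$.

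The next two examples use the $\ell_1$ norm on $\mathbb R^2$ for both factors. The constraint in (1) then says that all entries of $\mathbf R$ lie in $[-1,1]$, so $\|\mathbf Z\|_D=\sum_{a,b}|\mathbf Z[a,b]|$.

**The two penalties can differ at a stationary point.** Equation (61) of Sahiner et al. asserts that $-\langle\mathbf G,\hat{\mathbf Z}\rangle=\beta\|\hat{\mathbf Z}\|_D$ at every stationary point. Take

$$L(\mathbf Z)=\tfrac12\|\mathbf Z-4\mathbf I\|_F^2,\qquad\hat{\mathbf U}=\hat{\mathbf V}=\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

Then $\hat{\mathbf Z}=2\mathbf I$ and $\mathbf G=-2\mathbf I$. The gradient of $\Omega$ is $(2\hat{\mathbf U},2\hat{\mathbf V})$, so the point is stationary. However, $-\langle\mathbf G,\hat{\mathbf Z}\rangle=\hat\Omega=8$, while $\|\hat{\mathbf Z}\|_D=4$. Only the inequality $\|\hat{\mathbf Z}\|_D\le\hat\Omega$ holds in general, and it suffices for the theorem.

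**Corollary 3.3 does not extend to general norms.** Let $L(\mathbf Z)=\frac12(s-2)^2$, where $s=\mathbf Z[1,1]+2\mathbf Z[2,2]$. Since $\|\mathbf Z\|_D\ge|s|/2$, the optimum is $p^*=7/8$, attained at the rank-one matrix $\frac34\mathbf e_2\mathbf e_2^\top$. Problem (3) attains this value for every $m\ge1$.

Now set $\hat{\mathbf u}_j=\hat{\mathbf v}_j=\mathbf e_1/\sqrt m$ for all $j$. The objective (3) equals $3/2$. Near this point $|\mathbf u_j[1]|\ge2|\mathbf u_j[2]|$, so

$$\Omega\ \ge\ \sum_j\|\mathbf u_j\|_1\|\mathbf v_j\|_1\ \ge\ \sum_j|\mathbf u_j[1]|\,\big(|\mathbf v_j[1]|+|\mathbf v_j[2]|\big)\ \ge\ s.$$

The objective nearby is therefore at least $\frac12(s-2)^2+s=\frac32+\frac12(s-1)^2$. The point is a spurious local minimum at every width, and it is rank-deficient for $m\ge2$. Hence both assertions of Theorem 3.3 of Sahiner et al. fail for arbitrary norms. The bound (5) still holds, with $\rho=2$, and gives $3/2\le7/4$.

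## 5 CONCLUSION

The relative optimality bound follows from stationarity under scaling, convexity and non-negativity of the loss, and the definitions of the norms. Because scaling preserves cones, one argument handles both unconstrained factorizations and those of ReLU networks.

## A PROOFS

### A.1 PROOF OF THEOREM 3.1

*Proof.* At $(t\hat{\mathbf U},t\hat{\mathbf V})$, the function (4) equals $2t\langle\mathbf G,\hat{\mathbf Z}\rangle+t^2\beta\hat\Omega$. This is minimized over $t>0$ at $t=1$, so its derivative vanishes there:

$$\beta\hat\Omega=-\langle\mathbf G,\hat{\mathbf Z}\rangle.\tag{8}$$

Every $\mathbf R$ allowed in (1) satisfies $\langle\mathbf R,\hat{\mathbf Z}\rangle=\sum_j\hat{\mathbf u}_j^\top\mathbf R\hat{\mathbf v}_j\le\sum_j\|\hat{\mathbf u}_j\|_C\|\hat{\mathbf v}_j\|_R\le\hat\Omega$, so $\|\hat{\mathbf Z}\|_D\le\hat\Omega$. Hence, for every $\mathbf Z$,

$$\begin{aligned}
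\hat p\ \le\ L(\hat{\mathbf Z})+\beta\hat\Omega
&=L(\hat{\mathbf Z})-\langle\mathbf G,\hat{\mathbf Z}\rangle&&\text{by (8)}\\
&\le L(\mathbf Z)-\langle\mathbf G,\mathbf Z\rangle&&\text{by convexity of }L\\
&\le L(\mathbf Z)+\rho\beta\|\mathbf Z\|_D&&\text{since }\|\mathbf G\|_D^*\le\rho\beta\\
&\le\rho\,p(\mathbf Z)&&\text{since }L\ge0\text{ and }\rho\ge1.
\end{aligned}\tag{9}$$

Taking the infimum over $\mathbf Z$ gives (5). Subtracting $p^*$ and dividing by it gives (6). $\square$

### A.2 PROOF OF THEOREM 3.2

*Proof.* Scaling by $t>0$ preserves the constraints, so (8) holds as before. It remains to check the two inequalities involving the penalty.

Let $t_k=\sum_j\|\hat{\mathbf u}_{kj}\|_2\|\hat{\mathbf v}_{kj}\|_2$, summed over the columns of block $k$. Normalizing the non-zero terms of $\hat{\mathbf Z}_k=\sum_j\hat{\mathbf u}_{kj}\hat{\mathbf v}_{kj}^\top$ shows that $\hat{\mathbf Z}_k\in t_k\mathcal C_k$. Thus $N(\hat{\mathbf Z})\le\sum_kt_k\le\hat\Omega$.

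Each generator $\mathbf u\mathbf v^\top$ of $\mathcal C_k$ satisfies $-\langle\mathbf G_k,\mathbf u\mathbf v^\top\rangle\le\|\mathbf G_k^\top\mathbf u\|_2\le\lambda$. By linearity, $-\langle\mathbf G_k,\mathbf Z_k\rangle\le\lambda t$ whenever $\mathbf Z_k\in t\,\mathcal C_k$. Thus $-\langle\mathbf G,\mathbf Z\rangle\le\rho\beta N(\mathbf Z)$ whenever $N(\mathbf Z)<\infty$.

The chain (9) now holds for all such $\mathbf Z$, with $N$ in place of $\|\cdot\|_D$. Take the infimum. $\square$

### A.3 PROOF OF COROLLARY 3.3

*Proof.* The inequality $\|\mathbf U\mathbf V^\top\|_D\le\Omega(\mathbf U,\mathbf V)$ in Appendix A.1 did not use stationarity, so every value of (3) is at least $p^*$. By (5), it suffices to show that $\|\mathbf G\|_2\le\beta$. Stationarity reads

$$\mathbf G\hat{\mathbf V}=-\beta\hat{\mathbf U},\qquad\mathbf G^\top\hat{\mathbf U}=-\beta\hat{\mathbf V}.\tag{10}$$

(i) These equations give $\mathbf G^\top\mathbf G\hat{\mathbf V}=\beta^2\hat{\mathbf V}$. If $\mathrm{rank}(\hat{\mathbf V})=d_r$, then $\mathbf G^\top\mathbf G=\beta^2\mathbf I$, so $\|\mathbf G\|_2=\beta$. The other case is symmetric.

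(ii) Let $\mathbf w$ be a common unit null vector, and choose unit vectors $\mathbf a,\mathbf b$ with $\mathbf a^\top\mathbf G\mathbf b=-\|\mathbf G\|_2$. Moving to $(\hat{\mathbf U}+\epsilon\mathbf a\mathbf w^\top,\hat{\mathbf V}+\epsilon\mathbf b\mathbf w^\top)$ adds $\epsilon^2\mathbf a\mathbf b^\top$ to the product and $\epsilon^2$ to $\Omega$. The objective changes by $\epsilon^2(\beta-\|\mathbf G\|_2)+o(\epsilon^2)$, so local minimality forces $\|\mathbf G\|_2\le\beta$.

Finally, a local minimum is stationary, and (10) shows that $\hat{\mathbf U}$ and $\hat{\mathbf V}$ have the same kernel. If the kernel is non-zero, (ii) applies. Otherwise both factors have rank $m$. When $m\ge\min\{d_c,d_r\}$, this forces $m=\min\{d_c,d_r\}$, and (i) applies. $\square$
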